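# A Trichotomy for Permissive Planning with Finite-Domain Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

DeJong and Bennett (1995) showed that a planner with an imperfect model can be made adequate in the real world by adjusting its bias, provided that the task is suitably restricted. Here we determine which constraint languages allow this. We assume that the model and the world are written in one finite language over $d$ values, that a plan consists of $n$ decisions, that the model is right up to $b\ge2$ missing facts, and that an execution reports only success or failure. The missing facts may concern variables and laws unknown to the planner. We prove that every language falls into one of three classes. With a Mal'tsev polymorphism, a working plan, if one exists, is found in at most $2^{(d-1)b}$ expected executions, whatever the value of $n$. With only the weaker polymorphisms of 3-permutability, the worst case is polynomial in $n$, with degree proportional to $b$ up to constant factors. In every other language, two missing facts can force on the order of $2^n$ executions. We also prove that, for fixed $b$, an adequate bias can be learned from polynomially many noisy executions on a distribution of problems exactly in the first two classes.

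## 1 Introduction

Permissive planning leaves a faulty model alone and changes which of the model's solutions the planner prefers. DeJong and Bennett (1995) proved that an ideal version of this is impossible and that a restricted version is tractable. Their positive result assumes a fair generator, one that produces every acquirable schema with probability at least $p_{\min}$. This leaves open when any adequate degree of fairness can be had. A problem may have exponentially many solutions, and the world may disagree with the model in exponentially many ways.

We answer the question for planners that post constraints over a finite domain. The answer depends only on which of two sets of identities the constraint language supports. In the first class, random commitment finds a working plan quickly. In the second, limited discrepancy search does. In the third, no method does.

### 1.1 Plans, Models and the Real World

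Fix a set $D$ of $d\ge2$ values. A *language* $\Gamma$ is a finite set of relations on $D$ that includes equality and every one-element relation $\{c\}$. A constraint of the form $v=c$ is a *fact*. A *formula* is a finite conjunction of constraints from $\Gamma$.

Among the variables of a formula, $n$ are *decisions* and the rest are internal. A *plan* is an assignment $x\in D^n$ to the decisions. A formula *admits* a plan if the plan extends to a solution of the formula.

The planner's model of a problem is a formula. The plans it admits are those that ISolve the problem, in DeJong and Bennett's terms, and they form the *competence set* $R$. The world is another formula with the same decisions. The plans it admits ESolve the problem, and we say that they *work*. Executing a plan reveals whether it works and nothing else.

Until Section 3.4 we consider a single problem, which may be attempted repeatedly.

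### 1.2 Missing Facts and the Bias Space

**Definition.** A set $W\subseteq R$ is a *$b$-correction* of $R$ if there are a formula $\Psi$ and at most $b$ facts about its variables such that

- $\Psi$ admits exactly $R$, and
- $\Psi$ together with the facts admits exactly $W$.

The model is *right up to $b$ facts* if the working plans form a $b$-correction of $R$.

The planner knows neither $\Psi$ nor the facts, and $\Psi$ may have any number of variables and constraints. For example, the model may overlook that the floor is wet, together with every law by which wetness bears on the $n$ decisions. Thus even for $b=1$ there can be exponentially many corrections. They form our bias space: to adopt $W$ is to offer only plans from $W$.

**Definition.** A *generator* is a probability distribution on $R$. It is *$K$-fair* if it gives probability at least $1/K$ to every nonempty $b$-correction. We write $\kappa_\Gamma(n,b)$ for the least $K$ such that every satisfiable model with $n$ decisions has a $K$-fair generator.

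Here $1/K$ plays the part of $p_{\min}$. It also determines the number of executions, even for adaptive strategies.

**Lemma 1.** Consider the worlds whose working plans form a nonempty $b$-correction of $R$. A $K$-fair generator finds a working plan in at most $K$ expected executions in each of them. Conversely, if some strategy finds one within $N$ executions with probability at least $1/2$ in each of them, then there is a $2N$-fair generator.

**Proof.** For the first claim, sample independently until a plan works. For the second, run the strategy, answer "failure" $N$ times, and output one of its $N$ plans uniformly. Replace any plan outside $R$ by a fixed member of $R$. A real run agrees with this run until its first success. Hence each nonempty correction contains one of the $N$ plans with probability at least $1/2$. QED

### 1.3 Three Classes of Languages

An operation on $D$ *preserves* a relation if, applied coordinatewise to tuples of the relation, it always yields a tuple of the relation. It is a *polymorphism* of $\Gamma$ if it preserves every relation in $\Gamma$. It then preserves the solution set of every formula and every projection of that set. The polymorphisms include the projections and are closed under composition. Since they preserve facts, they are idempotent: $t(x,\dots,x)=x$.

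**Definition.** A *merge* is a polymorphism $m$ satisfying
$$m(x,y,y)=x,\qquad m(x,x,y)=y .$$
A *two-step merge* is a pair of polymorphisms $p,q$ satisfying
$$p(x,y,y)=x,\qquad p(x,x,y)=q(x,y,y),\qquad q(x,x,y)=y .$$

These are the identities of Mal'tsev (1954) and the 3-permutability identities of Hagemann and Mitschke (1973). A merge combines two revisions of a common plan, keeping every change that only one of them makes. It also gives a two-step merge, with $p=m$ and $q(x,y,z)=z$.

A language is in *class I* if it has a merge, in *class II* if it has a two-step merge but no merge, and in *class III* otherwise.

**Theorem 1.** Let $n\ge b\ge2$.

- In class I, $\kappa_\Gamma(n,b)\le 2^{(d-1)b}$. For every $d$, some language of class I attains this bound whenever $n\ge b\,2^{d-1}$.
- In class II, $\lfloor n/b\rfloor^{\lfloor b/2\rfloor}\le\kappa_\Gamma(n,b)\le (dn)^{(d-1)b}$.
- In class III, $\kappa_\Gamma(n,b)\ge 2^n$.

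Each class contains familiar constraints.

*Linear equations* over a finite field are in class I, with $m(x,y,z)=x-y+z$.

*Capacity limits* stay satisfied when any entry is replaced by an idle value $0$. Let $p(x,y,z)$ be $x$ if $y=z$ and $0$ otherwise. Let $q(x,y,z)$ be $z$ if $x=y$ and $0$ otherwise. This is a two-step merge. If the limits include the mutual exclusion "$x=0$ or $y=0$", the language is in class II, because a merge would turn $(1,0),(0,0),(0,1)$ into $(1,1)$.

*Precedence*, $x\le y$, puts a language in class III. For $u<v$, a two-step merge would give
$$v=p(v,u,u)\le p(v,v,u)=q(v,u,u)\le q(v,v,u)=u .$$

Section 2 proves the lower bounds for classes II and III. Section 3 proves the rest of Theorem 1.

## 2 Without Merges, Permissive Planning Is Expensive

If $R$ has $M$ pairwise disjoint nonempty corrections, no generator is $K$-fair for $K<M$. The following theorem therefore gives both lower bounds.

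**Theorem 2.** Let $n\ge b\ge2$.

(a) If $\Gamma$ has no merge, some model with $n$ decisions has at least $\lfloor n/b\rfloor^{\lfloor b/2\rfloor}$ pairwise disjoint nonempty $b$-corrections. They use only facts about decisions.

(b) If $\Gamma$ has no two-step merge, some model with $n$ decisions has $2^n$ pairwise disjoint nonempty $2$-corrections.

The proof rests on two known lemmas, which we prove for completeness. The first says that when the identities cannot be satisfied, they already fail at a few points (Freese and Valeriote 2009; Valeriote and Willard 2014).

**Lemma 2.** (a) If $\Gamma$ has no merge, there are $a,a',c,c'\in D$ such that no polymorphism $t$ satisfies
$$t(a,a',a')=a,\qquad t(c,c,c')=c' .$$

(b) If $\Gamma$ has no two-step merge, there are $a,a',e,e',c,c'\in D$ such that no polymorphisms $p,q$ satisfy
$$p(a,a',a')=a,\qquad p(e,e,e')=q(e,e',e'),\qquad q(c,c,c')=c' .$$

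**Proof.** We prove the contrapositives. Write
$$(t_2\diamond t_1)(x,y,z)=t_2\big(x,\ t_1(x,y,y),\ t_1(x,y,z)\big).$$

(a) For nonempty $X,Z\subseteq D^2$, call a polymorphism $t$ *good* for $(X,Z)$ if $t(u,v,v)=u$ for all $(u,v)\in X$ and $t(u,u,v)=v$ for all $(u,v)\in Z$. Suppose that good polymorphisms exist whenever both sets are singletons. We show by induction on $|X|+|Z|$ that they always exist. Taking $X=Z=D^2$ then gives a merge.

Let $|X|\ge2$, and obtain $X'$ by removing a pair $(a,a')$. Choose $t_1$ good for $(X',Z)$ and put $w=t_1(a,a',a')$. Choose $t_2$ good for $(\{(a,w)\},Z)$. Then $t=t_2\diamond t_1$ satisfies

- $t(u,v,v)=t_2(u,u,u)=u$ on $X'$,
- $t(a,a',a')=t_2(a,w,w)=a$,
- $t(u,u,v)=t_2(u,u,v)=v$ on $Z$.

The case $|Z|\ge2$ follows by reversing the order of the arguments.

(b) Call $(p,q)$ good for $(X,Y,Z)$ if $p(u,v,v)=u$ on $X$, $p(u,u,v)=q(u,v,v)$ on $Y$, and $q(u,u,v)=v$ on $Z$. We again start from singletons and use induction on the total size.

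Let $|X|\ge2$, and remove $(a,a')$ as before. Choose $(p_1,q_1)$ good for $(X',Y,Z)$. Choose $(p_2,q_2)$ good for
$$\big(\{(a,\,p_1(a,a',a'))\},\ \ \{(u,\,p_1(u,u,v)):(u,v)\in Y\},\ \ Z\big).$$
Put $p=p_2\diamond p_1$ and $q=q_2\diamond q_1$. The conditions on $X$ and $Z$ hold as in (a). For $(u,v)\in Y$, let $w=p_1(u,u,v)=q_1(u,v,v)$. Then
$$p(u,u,v)=p_2(u,u,w)=q_2(u,w,w)=q(u,v,v).$$
The case $|Z|\ge2$ follows by reversing the arguments and exchanging $p$ with $q$.

Finally let $|Y|\ge2$, and obtain $Y'$ by removing $(e,e')$. Choose $(p_1,q_1)$ good for $(X,Y',Z)$. Choose $(p_2,q_2)$ good for $\big(X,\{(p_1(e,e,e'),\,q_1(e,e',e'))\},Z\big)$. Put
$$p(x,y,z)=p_2\big(p_1(x,y,z),\ p_1(y,y,z),\ q_1(y,z,z)\big),$$
$$q(x,y,z)=q_2\big(p_1(x,x,y),\ q_1(x,y,y),\ q_1(x,y,z)\big).$$
On $X$ we have $p(u,v,v)=p_2(u,v,v)=u$, and on $Z$ we have $q(u,u,v)=q_2(u,u,v)=v$. For $(u,v)\in Y$, write $f=p_1(u,u,v)$ and $g=q_1(u,v,v)$. Then $p(u,u,v)=p_2(f,f,g)$ and $q(u,v,v)=q_2(f,g,g)$. These agree on $Y'$ because there $f=g$. They agree at $(e,e')$ by the choice of $(p_2,q_2)$. QED

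The second lemma is the indicator construction (see Jeavons, Cohen and Gyssens 1997).

**Lemma 3.** For $\sigma,\tau\in D^3$, the relation
$$Q_{\sigma,\tau}=\{(t(\sigma),t(\tau)):t\text{ is a ternary polymorphism}\}$$
is the set of pairs admitted by some formula.

**Proof.** Take one variable for each element of $D^3$, so that an assignment is the table of a ternary operation. For each relation in $\Gamma$ and each three of its tuples, require their image to lie in the relation. The solutions are exactly the ternary polymorphisms. Equate two decisions with the variables for $\sigma$ and $\tau$. QED

We may therefore use $Q_{\sigma,\tau}$ and its projections as constraints, with fresh internal variables at each use.

**Proof of Theorem 2.** (a) Take the values from Lemma 2(a), and let $Q=Q_{(a,a',a'),(c,c,c')}$. The three projection operations show that $Q$ contains $(a,c)$, $(a',c)$ and $(a',c')$. By the choice of values it does not contain $(a,c')$.

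Let $r=\lfloor b/2\rfloor$ and $k=\lfloor n/b\rfloor$. Take decisions $x_1,\dots,x_k,y_1,\dots,y_k$, and post $Q(x_i,y_j)$ for all $i\ne j$. For each $i$ the facts $x_i=a$ and $y_i=c'$ can be satisfied: give the other $x$'s the value $a'$ and the other $y$'s the value $c$. No solution satisfies these facts for two different indices.

Use $r$ disjoint copies of this formula, and leave any remaining decisions free. Choosing one index in each copy gives $k^r$ disjoint nonempty corrections, each with $2r\le b$ facts.

(b) Take the values from Lemma 2(b). Let $B$ be the set of values $g(e,e')$, where $g$ ranges over the binary polymorphisms. Put
$$Q_1=Q_{(e,e,e'),(a,a',a')},\qquad Q_2=Q_{(e,e',e'),(c,c,c')} .$$
The first coordinates of both relations lie in $B$. The operations $t(x,y,z)=g(y,z)$ show that $B\times\{a'\}\subseteq Q_1$. The operations $t(x,y,z)=g(x,y)$ show that $B\times\{c\}\subseteq Q_2$. Let
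$$I_1=\{v:(v,a)\in Q_1\},\qquad I_2=\{v:(v,c')\in Q_2\}.$$
The first and third projection operations give $e\in I_1$ and $e'\in I_2$. A common element of $I_1$ and $I_2$ would supply the pair $p,q$ that Lemma 2(b) excludes, so the two sets are disjoint.

The model requires only that each decision lie in $B$. For $S\subseteq\{1,\dots,n\}$, let $\Psi_S$ have two internal variables $z_1,z_2$ and the constraints
$$Q_1(x_i,z_1)\ \text{ for } i\in S,\qquad Q_2(x_i,z_2)\ \text{ for } i\notin S .$$
Setting $z_1=a'$ and $z_2=c$ shows that $\Psi_S$ admits exactly $B^n$. With the facts $z_1=a$ and $z_2=c'$, it admits exactly the plans that take values in $I_1$ on $S$ and in $I_2$ elsewhere. These $2^n$ sets are nonempty and pairwise disjoint. QED

## 3 With Merges, Permissive Planning Is Tractable

Both of our algorithms post constraints on one decision at a time and consult only the model. Any one of their many commitments might seem able to exclude every working plan. We show that at most $(d-1)b$ of them matter, although the planner cannot tell which.

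### 3.1 Slack

Fix a nonempty correction $W$, given by $\Psi$ and the facts $z_1=c_1,\dots,z_b=c_b$. If there are fewer than $b$ facts, decrease $b$; the bounds only improve.

At any stage of planning, let $E\subseteq D^{n+b}$ be the set of values that $(x,z)$ takes over the solutions of $\Psi$ and the constraints posted so far. The facts are not imposed on $E$. Since $\Psi$ admits exactly $R$, the projection of $E$ on the decisions is the set of plans that the planner still considers possible.

Let $E_j$ consist of the tuples of $E$ that satisfy the first $j$ facts, so that $E=E_0\supseteq\dots\supseteq E_b$. Let $F_j$ be the set of values that $z_j$ takes on $E_{j-1}$.

**Definition.** A stage is *alive* if $E_b\ne\emptyset$. Its *slack* is $s=\sum_{j=1}^b(|F_j|-1)$.

The first stage is alive and has slack at most $(d-1)b$. Posting a constraint never enlarges any $F_j$, and the slack of a live stage is nonnegative. If only one plan remains at a live stage, that plan is in $W$.

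### 3.2 Random Commitment

Let $m$ be a merge, and let $B\subseteq D$ be preserved by $m$. A *congruence* of $B$ is an equivalence relation on $B$ that $m$ preserves. By idempotence, $m$ also preserves each of its blocks. A congruence is *maximal* if it has at least two blocks and the only coarser congruence has one block. Equality is a congruence, so a maximal one exists whenever $|B|\ge2$.

```
Algorithm SAMPLE
FOR i = 1 to n DO
    Set B = the values still feasible for decision i in the model
    WHILE B has more than one value DO
        Take a maximal congruence of B
        Choose one of its blocks uniformly
            % the sizes of the blocks are ignored %
        Post the constraint that decision i lies in that block
        Set B = that block
    END WHILE
END FOR
Exit with the remaining plan
```

Every posted constraint is preserved by $m$. Hence so are $E$ and each set $B$ that arises.

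**Lemma 4.** Let $Q\subseteq B\times D^j$ be preserved by $m$ and have first projection $B$. Let $\theta$ be a maximal congruence of $B$. Say that $z$ *meets* a block if $(v,z)\in Q$ for some $v$ in that block. Then either every $z$ occurring in $Q$ meets all blocks, or every such $z$ meets exactly one.

**Proof.** Suppose that $z$ meets the blocks $A$ and $A'$, and that $z'$ meets $A'$. Take $(v,z),(v',z),(v'',z')\in Q$ with $v\in A$ and $v',v''\in A'$. Applying $m$ gives $(m(v,v',v''),z')\in Q$. The value $m(v,v',v'')$ is congruent to $m(v,v',v')=v$, so $z'$ meets $A$. Thus the sets of blocks met by any two tuples are equal or disjoint.

These sets therefore group the blocks into an equivalence relation $\psi\supseteq\theta$. Two values are related by $\psi$ when some $z$ meets both of their blocks. Applying $m$ to the witnesses for three related pairs shows that $m$ preserves $\psi$. By maximality, $\psi$ has one block or equals $\theta$. QED

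**Theorem 3.** If $\Gamma$ has a merge, SAMPLE is $2^{(d-1)b}$-fair for every $b$. For every $d$ there is a language with a merge for which this constant cannot be improved when $n\ge b\,2^{d-1}$.

**Proof.** We show that from a live stage of slack $s$, the algorithm ends in $W$ with probability at least $2^{-s}$. We use induction on the number of remaining plans. The claim holds when one plan remains. Otherwise the next step divides the values of some decision $x_i$ into $k\ge2$ blocks.

Suppose that $x_i$ takes a value in every block on $E_b$. Then each choice leads to a live stage of slack at most $s$, and the claim follows.

Otherwise let $j$ be least such that the values of $x_i$ on $E_j$ miss some block. We have $j\ge1$. Apply Lemma 4 to the projection of $E$ on $(x_i,(z_1,\dots,z_j))$. The tuple $(c_1,\dots,c_j)$ occurs and misses a block. Hence, throughout $E$, the values $z_1,\dots,z_j$ determine the block of $x_i$.

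On $E_{j-1}$ all $k$ blocks occur and $z_1,\dots,z_{j-1}$ are constant. The blocks therefore split $F_j$ into $k$ nonempty parts. With probability $1/k$ the algorithm picks the block corresponding to $c_j$. That choice keeps all of $E_b$ and removes at least $k-1$ values from $F_j$. The probability of ending in $W$ is thus at least
$$\frac1k\,2^{-(s-k+1)}\ \ge\ 2^{-s}.$$

For tightness let $D=\{0,\dots,d-1\}$. If two arguments of $m$ are equal, let it return the remaining argument. If all three differ, let it return the least. This operation satisfies the identities of a merge.

For binary strings $u,w$ of length $d-1$, let $\ell(u,w)$ be the length of their longest common prefix. Let $T$ be the relation with one coordinate for each $w$ and one tuple $(\ell(u,w))_w$ for each $u$.

We check that $m$ preserves $T$. Take strings $u_1,u_2,u_3$, not all equal. Let $u$ be the one that differs from the other two at the first position where they disagree. Fix $w$ and put $\ell_h=\ell(u_h,w)$. We claim that $\ell(u,w)=m(\ell_1,\ell_2,\ell_3)$.

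This is clear if the three lengths are equal. Otherwise the first disagreement is at position $1+\min_h\ell_h$, where exactly the strings attaining the minimum differ from $w$. If one string attains the minimum, it is $u$. If two do, $u$ is the third. Both cases agree with the definition of $m$.

Now take $b$ disjoint copies of $T$. In each copy, the fact that coordinate $w$ equals $d-1$ forces $u=w$. This gives $2^{(d-1)b}$ disjoint nonempty corrections. QED

Sampling plans uniformly would not suffice. For $d=3$, the operation just defined preserves $\{0\}^n\cup\{1,2\}^n$. A uniform plan from this set satisfies the fact $x_1=0$ with probability only $1/(2^n+1)$.

### 3.3 Safe Values and Limited Discrepancy

Now let $p,q$ be a two-step merge, and write
$$x*y=p(x,x,y)=q(x,y,y).$$
Let $B\subseteq D$ be nonempty and closed under $*$. An *ideal* of $B$ is a nonempty set $I\subseteq B$ that contains $x*y$ and $y*x$ whenever $x\in I$ and $y\in B$.

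Two ideals $I,J$ always meet, since $x*y$ lies in both for $x\in I$ and $y\in J$. Their intersection is again an ideal, so $B$ has a least ideal. Put $B^{(0)}=B$, and let $B^{(r+1)}$ be the least ideal of $B^{(r)}$. The sequence stabilizes at a nonempty set $B^\infty$ that has no proper ideal.

**Definition.** The *safe value* of $B$ is a fixed element of $B^\infty$.

For the capacity operations of Section 1.3, the safe value is $0$ whenever $0$ is available.

**Lemma 5.** Suppose that $B=B_0\supseteq B_1\supseteq\dots\supseteq B_b$, and that each set is an ideal of the one before. Then $B_b$ contains the safe value of $B$.

**Proof.** We show by induction that $B^\infty\subseteq B_j$. Assume this for $j-1$. Take $y_0\in B_j$ and $v\in B^\infty$, and put $y_{r+1}=y_r*v$. Every $y_r$ lies in $B_j$, because $v\in B_{j-1}$. Also $y_r\in B^{(r)}$ for every $r$, because $v$ lies in the ideal $B^{(r+1)}$ of $B^{(r)}$. Hence $B_j$ meets $B^\infty$. Their intersection is an ideal of $B^\infty$, so it is all of $B^\infty$. QED

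**Lemma 6.** Let $Q\subseteq B\times F$ be preserved by $p$ and $q$ and have first projection $B$. Suppose that $\{y\}\times F\subseteq Q$ for some $y$. Then for each $c\in F$, the set $\{v:(v,c)\in Q\}$ is an ideal of $B$.

**Proof.** The set contains $y$. Let $(v,c)\in Q$ and $v'\in B$, and choose $w$ with $(v',w)\in Q$. Then $Q$ contains
$$(v,c),\quad(y,c),\quad(y,w),\quad(v',w).$$
Put $w'=c*w$. Applying $p$ to the first three pairs gives $(v,w')\in Q$. Applying $q$ to the last three gives $(v',w')\in Q$.

Now $p$ applied to $(v,c),(v,w'),(v',w')$ gives $(v*v',c)\in Q$. Likewise $q$ applied to $(v',w'),(v,w'),(v,c)$ gives $(v'*v,c)\in Q$. QED

A plan $x\in R$ *deviates* at $i$ if $x_i$ is not the safe value among the values that the model allows for decision $i$, given $x_1,\dots,x_{i-1}$.

```
Algorithm DEVIATE
FOR k = 0 to (d-1)b DO
    FOR each plan in R that deviates at exactly k decisions DO
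        IF Execute(plan) succeeds THEN Exit with the plan
    END FOR
END FOR
Exit with Λ
    % no plan works, if the model is right up to b facts %
```

**Theorem 4.** If $\Gamma$ has a two-step merge, every nonempty $b$-correction contains a plan with at most $(d-1)b$ deviations. There are at most $(dn)^{(d-1)b}$ such plans in $R$. Hence the uniform distribution on them is $(dn)^{(d-1)b}$-fair.

**Proof.** We fix the decisions in order, keeping every stage alive. All posted constraints are facts, so $p$ and $q$ preserve each $E_j$.

At decision $i$, let $B_j$ be the set of values of $x_i$ on $E_j$. Then $B_0$ is the set of values that the model allows. If its safe value lies in $B_b$, choose that value. Otherwise choose any $y\in B_b$, which is a deviation.

We claim that a deviation reduces the slack. Suppose that posting $x_i=y$ leaves every $F_j$ unchanged. Then for each $j$, the projection of $E_{j-1}$ on $(x_i,z_j)$, taken before the posting, contains $\{y\}\times F_j$. Lemma 6 with $c=c_j$ shows that $B_j$ is an ideal of $B_{j-1}$. By Lemma 5 the safe value of $B_0$ lies in $B_b$, a contradiction.

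We therefore reach a plan of $W$ after at most $L=(d-1)b$ deviations. A plan is determined by the positions and values of its deviations. The number of plans with at most $L$ of them is at most
$$\sum_{k\le L}\binom nk(d-1)^k\le\big(1+(d-1)n\big)^L\le(dn)^L .$$
QED

Theorems 2, 3 and 4 together prove Theorem 1.

### 3.4 Learning an Adequate Bias

We now return to DeJong and Bennett's setting, with many problems and uncertain outcomes.

A *domain* has a background model with competence set $R\subseteq D^n$. Each problem $\iota$ adds a formula that shares only the decisions with the background, leaving a competence set $R_\iota\subseteq R$. Problems are drawn independently from an unknown distribution. Each plan succeeds on each problem with an arbitrary unknown probability, independently across executions. The payoffs are $\alpha$ for success, $\beta$ for declining with $\Lambda$, and $\gamma$ for failure, where $\gamma\le\beta\le0<\alpha$. *Adequacy* is expected payoff.

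The bias space $\mathcal W$ consists of the $b$-corrections of $R$. Under bias $W$ the planner declines if $W\cap R_\iota$ is empty, and otherwise offers a plan from that set. Adding the problem's formula to $\Psi$ shows that $W\cap R_\iota$ is a $b$-correction of $R_\iota$.

In classes I and II, let $K$ be the upper bound of Theorem 1, and let $\mu_\iota$ be the $K$-fair generator for $R_\iota$ constructed above. The planner with bias $W$ draws its plan from $\mu_\iota$ conditioned on $W$. Our lower bound holds however the plan is selected from $W\cap R_\iota$.

*Restricted permissive planning* receives a threshold $T_a$ and parameters $\varepsilon,\delta$. It either adopts a bias or refuses. With probability at least $1-\delta$, it must adopt a bias if one has adequacy at least $T_a+\varepsilon$, and it must not adopt one of adequacy below $T_a-\varepsilon$.

We use one substantial result from the literature. A finite algebra with a two-step merge generates a congruence modular variety (Jónsson 1953; Hagemann and Mitschke 1973). Barto (2018) proved that if the polymorphisms of a finite language on a finite set generate such a variety, then they preserve at most $2^{O(n^k)}$ relations of arity $n$. The constant $k$ depends only on the language. Thus $\ln|\mathcal W|=O(n^k)$ in classes I and II.

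**Theorem 5.** Fix $\Gamma$. Let $n\ge b\ge2$, $\Delta=\alpha-\gamma$, $0<\varepsilon\le\Delta$ and $0<\delta<1/2$.

(a) In classes I and II, restricted permissive planning needs only
$$O\big(K(\Delta/\varepsilon)^2\,(n^k+\ln(1/\delta))\big)$$
problems, each attempted at most once.

(b) In classes I and II, suppose that the working plans are exactly those in some bias $W^*$. Then there is a planner that fails $O(Kn^k)$ times in total on any sequence of problems that each have a working plan.

(c) Let $T_a=(\alpha+\beta)/2$ and $\varepsilon<(\alpha-\beta)/2$. There is a domain on which restricted permissive planning needs at least $(1-2\delta)M$ executions in the worst case. Here $M=\lfloor n/b\rfloor^{\lfloor b/2\rfloor}$ in class II and $M=2^n$ in class III.

**Proof.** (a) Draw $N$ problems. For each with $R_\iota\ne\emptyset$, execute a plan $x$ drawn from $\mu_\iota$ and observe its payoff $r$. For every bias $W$, record
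$$Z_W=\beta+\frac{r-\beta}{\mu_\iota(W)}$$
if a plan was executed and lies in $W$. Record $Z_W=\beta$ otherwise.

The expectation of $Z_W$ is the adequacy of $W$. Whenever $W$ meets $R_\iota$ we have $\mu_\iota(W)\ge1/K$. Therefore $Z_W$ lies in an interval of length $K\Delta$ and has variance at most $K\Delta^2$. By Bernstein's inequality, its sample mean errs by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/(3K\Delta^2))$. Choose
$$N=\left\lceil 3K(\Delta/\varepsilon)^2\ln(2|\mathcal W|/\delta)\right\rceil .$$
With probability at least $1-\delta$, every sample mean is within $\varepsilon$ of its expectation. Adopt a bias whose sample mean is at least $T_a$, and refuse if there is none. Both requirements then hold.

(b) Keep a set of candidate biases, initially $\mathcal W$. Given a problem, discard the candidates that miss $R_\iota$. By fairness and averaging, some plan of $R_\iota$ lies in at least a $1/K$ fraction of those remaining. Execute it, and if it fails, discard the candidates that contain it. The bias $W^*$ is never discarded. After $f$ failures we therefore have $|\mathcal W|(1-1/K)^f\ge1$, so $f\le K\ln|\mathcal W|$.

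(c) Let the domain have a single problem, with the disjoint corrections $W_1,\dots,W_M$ of Theorem 2. In world $i$, exactly the plans of $W_i$ work, and the procedure must adopt a bias. In world $0$ nothing works, and it must refuse.

Suppose that it makes at most $N$ executions. For some $i$, the probability that it executes a plan of $W_i$ in world $0$ is at most $N/M$. Unless this happens, its runs in worlds $0$ and $i$ coincide. Hence $1-\delta\le\delta+N/M$. QED

Theorem 5 bounds executions, and we make no claim about the learner's running time. Producing one plan in SAMPLE or DEVIATE takes $O(n)$ satisfiability tests on the model, for a fixed language and a given choice of deviations. These tests take polynomial time in class I (Bulatov and Dalmau 2006) and in class II (Barto 2018, with Idziak et al. 2010).

## 4 Conclusions

Later work on planning with a wrong model has often kept the permissive idea of steering around errors without repairing them. Jiang (2018) and Vemula et al. (2020) do so with guarantees, but their agents observe transitions and so see where the model errs. In the trial-and-error model of Bei, Chen and Zhang (2013), each failed trial identifies a violated constraint. Our planner receives one bit.

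Replacement path coverings prepare for $b$ faults without locating them, at a cost of roughly the path length to the power $b$ (Karthik and Parter 2021; Bilò et al. 2026). There each fault removes one component, whereas here one missing fact may constrain every decision.

For unconstrained decisions, logarithmically many tests cover every setting of every $b$ variables (Kleitman and Spencer 1973). Our results say exactly when this survives constraints. With a merge, Theorem 3 and a union bound show that some $O(2^{(d-1)b}\,b\log(dn))$ plans cover every feasible setting. Without one, Theorem 2(a) requires $\lfloor n/b\rfloor^{\lfloor b/2\rfloor}$.

The closest classification we know concerns learning the relation defined by a formula when examples of it are supplied (Idziak et al. 2010; Chen and Valeriote 2019). Its boundary differs from ours. Precedence constraints on a linearly ordered domain are learnable from examples, yet they are in class III, because a permissive planner has to find its own first success.

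Several of our tools are borrowed. Lemma 4 is a form of the rectangularity of Mal'tsev relations (Bulatov and Dalmau 2006; Dyer and Richerby 2013). The first step of Lemma 6 is a standard property of 3-permutability (Carboni, Kelly and Pedicchio 1993). Our ideals are a case of absorption (Barto and Kozik 2012). SAMPLE is a variant of iterative sampling (Langley 1992), and DEVIATE is limited discrepancy search (Harvey and Ginsberg 1995) with an algebraically defined heuristic. To our knowledge, the slack bounds and the resulting trichotomy are new.

The guarantees of finding a working plan require that the world's unknown laws respect the same merge operations as the model. We have not determined the exact degree of the polynomial in class II, and we have not treated infinite domains. Within this setting, for any fixed $b\ge2$, permissive planning needs only polynomially many executions if and only if the language has a two-step merge.
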